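\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\defbox}[2]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}\textbf{#1}\par\smallskip #2\end{minipage}}\end{center}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}\xspace}
\newcommand{\PNP}{\ensuremath{\mathsf{P}^{\mathsf{NP}}}\xspace}
\newcommand{\Sig}{\ensuremath{\mathsf{\Sigma}_2^{\mathsf{P}}}\xspace}
\newcommand{\Pit}{\ensuremath{\mathsf{\Pi}_2^{\mathsf{P}}}\xspace}
\newcommand{\poly}{\mathsf{poly}}

\title{On Refuting Kernels with Access to NP-Oracles:\\ A Short Proof by Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

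\begin{abstract}
A \emph{\PNP-kernel} is a deterministic kernelization algorithm that may query an \NP-oracle. Molter and Zehavi [arXiv~'25] introduced this notion and proved a lower-bound theorem for it: if a \Sig-hard problem \PNP-OR-cross-composes into a parameterized problem, then the latter has no polynomial \PNP-kernel unless $\Pit\subseteq\Sig/\poly$. The elementary proofs known for theorems of this kind either cover the no-instances greedily [Fortnow and Santhanam, JCSS~'11] or prune the self-reduction tree of a complete problem [Fomin and Golovach, arXiv~'26].

We give a short proof of the theorem that needs neither covering nor self-reduction. It uses a single rule for rewriting sets of instances. By the pigeonhole principle, this rule merges any two small sets of no-instances into one small set. Hence $n$ rounds of merging lead from every no-instance of length~$n$ to one common set, which serves as the advice. Like the original proof, ours also applies to compressions and OR-distillations, and its conclusion is non-uniform.
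\end{abstract}

\section{Introduction}

\emph{Kernelization} measures the success of preprocessing by the size of the instance that is left over. A \emph{polynomial kernel} for a parameterized problem replaces an instance, in polynomial time, by an equivalent one whose size is polynomial in the parameter. Many problems are believed not to have such a kernel. The usual evidence is an \emph{OR-cross-composition}~\cite{BDFH09,BJK14}, which encodes the disjunction of many instances of a hard problem in one instance with a small parameter. By a theorem of Fortnow and Santhanam~\cite{FS11}, a composition from an \NP-hard problem and a polynomial kernel together imply $\coNP\subseteq\NP/\poly$. The book~\cite{FLSZ19} gives a thorough account.

\paragraph{Lower Bounds in the Presence of Oracles.}
With SAT-solvers in mind, Molter and Zehavi~\cite{MZ25} let the preprocessing algorithm query an \NP-oracle, and called the result a \emph{\PNP-kernel}. Their kernel lower bounds rest on one theorem~\cite[Theorem~4]{MZ25}: a \PNP-OR-cross-composition from a \Sig-hard problem excludes a polynomial \PNP-kernel unless $\Pit\subseteq\Sig/\poly$.

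Their proof has three stages. First, the composition and the kernel are combined into a \emph{distillation} into an auxiliary language, with the number of inputs tuned to the output length. Second, a counting lemma shows that some output of the distillation ``covers'' a large fraction of any given set of no-instances. Third, this lemma is applied repeatedly to the instances that are still uncovered, and the selected outputs form the advice of a \Sig-machine.

\paragraph{Our Contributions.}
We prove the same theorem without any of these stages. We work with small sets of instances, and with one rule for changing such a set:
\begin{center}
\emph{If two batches of instances have the same kernel, remove one batch and insert the other.}
\end{center}
A set that contains a yes-instance still contains one afterwards. The rule can insert any instance, and it can shrink any set that is larger than a fixed polynomial. So two small sets of no-instances can be led to a common small set of no-instances, by forming their union and shrinking it. We do this along a binary tree whose leaves are the strings of length~$n$. The set at the root is the advice, and the certificate of a no-instance is its path to the root. We obtain the following.
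\begin{itemize}
\item A self-contained proof of the theorem of Molter and Zehavi, including its version for polynomial \PNP-compressions (Section~\ref{sec:lower}).
\item By the same argument, their result on \PNP-OR-distillations with polynomially many inputs~\cite[Proposition~5]{MZ25}, with the same bound on the output length (Section~\ref{sec:dist}). The proof of the main theorem does not use it.
\end{itemize}

\paragraph{Other Proofs of Composition Lower Bounds.}
The shrinking step is not new. Fomin and Golovach~\cite[Lemmas~7 and~8]{FG26} and Yuan~\cite[Appendix~B]{Yuan26} both observe that two subsets of a long list must have the same compressed image, and that this makes one entry redundant. Yuan then selects no-instances as advice in many rounds of covering, in the manner of Dell's domination argument~\cite{Dell16}. Our tree is fixed in advance, so we never estimate how many instances a piece of advice covers.

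The closest work, and the simplest earlier proof that we know, is that of Fomin and Golovach. They build a compressor for lists of formulas and use its collisions to prune the self-reduction tree of \textsc{Satisfiability}. In the setting without oracles, they obtain $\NP=\coNP$. Their route needs a self-reducible complete problem, a size bound for its restrictions, a compressor that reduces these restrictions to the source problem and combines all equivalence classes, and a verifier that branches, prunes, and evaluates. Our proof needs none of the first three, and its verifier has one kind of step. It treats instances as opaque strings of one length, and uses hardness only in the final reduction.

Since the pigeonhole step is shared, the saving over~\cite{FG26} is smaller than the saving over~\cite{MZ25}. It also has a price, namely that we use the advice that the theorem allows. We see no obstacle to running the argument of~\cite{FG26} with an \NP-oracle, which would give the stronger collapse $\Sig=\Pit$. Our argument does not give this collapse. On the other hand, it applies to every source problem, hard or not (Proposition~\ref{prop:main}).

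Two further ideas are borrowed. Composing only distinct strings, so that the output length does not depend on their number, is taken from Bodlaender, Jansen, and Kratsch~\cite{BJK14}. Merging and reducing along a binary tree is a standard device that goes back to Bentley and Saxe~\cite{BS80}, and paths to the root serve as certificates in Merkle trees~\cite{Mer89}. What we believe to be new is the use of such a tree to construct the advice.

\section{Preliminaries}\label{sec:prelims}

This section fixes the terminology. A \emph{problem} is a set $L\subseteq\{0,1\}^*$. The strings in $L$ are its \emph{yes-instances}, and those in $\overline{L}=\{0,1\}^*\setminus L$ are its \emph{no-instances}. A \emph{parameterized problem} is a subset of $\{0,1\}^*\times\mathbb{N}$. Logarithms have base two.

\paragraph{Oracle and Advice Classes.}
A \emph{\PNP-algorithm} is a deterministic polynomial-time algorithm with an oracle for an \NP-complete problem. The class \Sig consists of the problems accepted in non-deterministic polynomial time with such an oracle, and \Pit consists of their complements. For $\Sig/\poly$, the machine also receives a polynomially long \emph{advice} string that depends only on the input length. Hardness refers to polynomial-time many-one reductions.

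\paragraph{Oracle Kernels.}
The remaining notions are those of~\cite{MZ25}. A \emph{polynomial \PNP-compression} of a parameterized problem $P$ into a problem $Q$ is a \PNP-algorithm that maps $(y,k)$ to a string $z$ of length polynomially bounded in $k$, such that $z\in Q$ if and only if $(y,k)\in P$. Nothing is assumed about $Q$. A \emph{polynomial \PNP-kernel} is the special case in which $z$ encodes an equivalent instance $(y',k')$ of $P$, with $|y'|+k'$ polynomially bounded in $k$.

\paragraph{Oracle Compositions.}
An equivalence relation $R$ on strings is a \emph{polynomial \PNP-equivalence relation} if a \PNP-algorithm decides it, and the strings of length at most $n$ fall into polynomially many classes.

\defbox{\PNP-OR-cross-composition}{
A problem $L$ \emph{\PNP-OR-cross-composes} into a parameterized problem $P$ if there are a polynomial \PNP-equivalence relation $R$ and a \PNP-algorithm that maps every list $x_1,\ldots,x_t$ of $R$-equivalent strings to a pair $(y,k)$ such that
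\begin{enumerate}
\item $k$ is at most a fixed polynomial in $\max_i|x_i|+\log t$, and
\item $(y,k)\in P$ if and only if some $x_i$ lies in $L$.
\end{enumerate}}

\section{Oracle Kernelization Lower Bounds by Merging}\label{sec:lower}

In this section, we prove the lower-bound theorem for both kernels and compressions.

\begin{theorem}[Molter and Zehavi~\cite{MZ25}]\label{thm:main}
Suppose that a \Sig-hard problem $L$ \PNP-OR-cross-composes into a parameterized problem $P$. If $P$ has a polynomial \PNP-kernel, or just a polynomial \PNP-compression, then $\Pit\subseteq\Sig/\poly$.
\end{theorem}

We derive it from a statement in which hardness plays no role.

\begin{proposition}\label{prop:main}
If a problem $L$ \PNP-OR-cross-composes into a parameterized problem that has a polynomial \PNP-compression into some problem $Q$, then $\overline{L}\in\Sig/\poly$.
\end{proposition}

Let $R$ be the equivalence relation of the composition, and consider an input length $n\ge1$. A \emph{batch} is a non-empty set $B\subseteq\{0,1\}^n$ of pairwise $R$-equivalent strings. Let $\kappa(B)$ be the result of composing the strings of $B$, in lexicographic order, and then compressing. Thus
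\begin{equation}\label{eq:or}
\kappa(B)\in Q\quad\Longleftrightarrow\quad B\cap L\neq\emptyset .
\end{equation}
Since $\log|B|\le n$, the length of $\kappa(B)$ is bounded by a polynomial in $n$ alone. Fix a polynomial $m=m(n)\ge1$ with integer coefficients such that $|\kappa(B)|<m$ for all batches $B$, and $R$ has at most $m$ classes on $\{0,1\}^n$. Put $s=m^2$.

\defbox{Exchange}{
An \emph{exchange} is given by two batches $B,B'$, each of size at most $m+1$, with $\kappa(B)=\kappa(B')$. It turns any set $S\subseteq\{0,1\}^n$ into $(S\setminus B)\cup B'$. The batches need not be subsets of $S$.}

The following lemma lists what we need to know about exchanges. Its last part is the pigeonhole step of~\cite{FG26,Yuan26}.

\begin{lemma}\label{lem:exchange}
Let $S\subseteq\{0,1\}^n$.
\begin{enumerate}
\item[(a)] If $S$ contains a yes-instance of $L$, then it contains one after any exchange.
\item[(b)] For every $z\in\{0,1\}^n$, some exchange turns $S$ into $S\cup\{z\}$.
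\item[(c)] If $|S|>s$, then some exchange turns $S$ into a proper subset of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A yes-instance outside $B$ stays in the set. If $B$ contains a yes-instance, then so does $B'$, by~\eqref{eq:or}.

(b) Take $B=B'=\{z\}$.

(c) As $|S|>m^2$, some $m+1$ strings of $S$ are $R$-equivalent. They form $2^{m+1}-1$ batches, while $\kappa$ takes fewer than $2^m$ values. So two distinct ones, $B$ and $B'$, satisfy $\kappa(B)=\kappa(B')$. Name them so that $B\not\subseteq B'$. Their exchange adds nothing to $S$ and removes the non-empty set $B\setminus B'$.
\end{proof}

We can now merge all no-instances into one small set.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For every bit string $w$ of length at most $n$, we define a set $A_w$ of at most $s$ no-instances, starting with the longest strings.
\begin{itemize}
\item If $|w|=n$, let $A_w=\{w\}\setminus L$.
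\item If $|w|<n$, obtain $A_w$ from $A_{w0}\cup A_{w1}$ by applying Lemma~\ref{lem:exchange}(c) until at most $s$ strings remain.
\end{itemize}
Each of $A_{w0}$ and $A_{w1}$ can be turned into $A_w$ by at most $2s$ exchanges. Indeed, at most $s$ exchanges insert the strings of the other set, by Lemma~\ref{lem:exchange}(b), and at most $s$ more repeat the shrinking. Let $A$ be the set that belongs to the empty string. We claim that every $x\in\{0,1\}^n$ satisfies
\[
x\notin L\quad\Longleftrightarrow\quad\text{some sequence of at most $2sn$ exchanges turns $\{x\}$ into $A$.}
\]

$(\Rightarrow)$: We have $\{x\}=A_x$. Dropping the last bit of the index $n$ times leads from $A_x$ to $A$, with at most $2s$ exchanges for each bit.

$(\Leftarrow)$: The set $A$ contains no yes-instance. By Lemma~\ref{lem:exchange}(a), neither does $\{x\}$.

A machine for $\overline{L}$ therefore takes $A$ as advice, guesses at most $2sn$ exchanges, and accepts if they turn $\{x\}$ into $A$. The advice and the guesses have polynomial length, and a \PNP-algorithm can check that a guessed pair $B,B'$ is an exchange. Hence $\overline{L}\in\Sig/\poly$.
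\end{proof}

The main theorem follows by a reduction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:main} gives $\overline{L}\in\Sig/\poly$. Since $L$ is \Sig-hard, every problem in \Pit reduces to $\overline{L}$. We run the reduction and then the machine for $\overline{L}$, supplying its advice for each of the polynomially many possible output lengths. Hence $\Pit\subseteq\Sig/\poly$.
\end{proof}

\section{Application to Distillations}\label{sec:dist}

In this section, we recover the intermediate result of~\cite{MZ25} that our proof bypasses. Let $t$ be a function with positive integer values. A \emph{$t$-bounded \PNP-OR-distillation} from $L$ into $Q$ is a \PNP-algorithm that maps any $t(n)$ strings of length $n$ to a string of length at most $t(n)\log n$. This string lies in $Q$ if and only if one of the inputs lies in $L$.

\begin{proposition}[Molter and Zehavi~\cite{MZ25}]\label{prop:dist}
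If $t$ is polynomially bounded and $L$ has a $t$-bounded \PNP-OR-distillation into some problem $Q$, then $\overline{L}\in\Sig/\poly$.
\end{proposition}

\begin{proof}
Fix $n\ge1$, write $t=t(n)$, and include this number in the advice. Now let a batch be any non-empty set $B$ of at most $t$ strings of length $n$. To compute $\kappa(B)$, list $B$ in lexicographic order, repeat the last string until there are $t$ entries, and apply the distillation. Then~\eqref{eq:or} holds. Let any two batches with the same value of $\kappa$ form an exchange, and put $s=2nt$.

Parts (a) and (b) of Lemma~\ref{lem:exchange} hold as before. For part (c), a set $S$ with $|S|>s$ contains $t$ disjoint blocks of $2n$ strings each. Picking one string from every block gives $(2n)^t$ distinct batches inside $S$. There are fewer than $2n^t\le(2n)^t$ strings of length at most $t\log n$. So two of these batches have the same value of $\kappa$, and their exchange shrinks $S$.

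The proof of Proposition~\ref{prop:main} uses only Lemma~\ref{lem:exchange}, the polynomial bound on $s$, and the fact that exchanges have polynomial size and can be checked by a \PNP-algorithm. It therefore applies unchanged.
\end{proof}

\section{Conclusion and Future Work}

We proved the lower-bound theorem for polynomial \PNP-kernels from one exchange rule and one binary tree. The argument has two limits, and both come from Lemma~\ref{lem:exchange}(a).

First, equal outputs must imply equal answers. This holds for the deterministic algorithms of~\cite{MZ25}. It fails for co-nondeterministic compositions, which the covering argument does handle~\cite{DvM14}. It would be interesting to find a merging proof for those.

Second, for an AND-composition an exchange preserves the presence of a no-instance, rather than that of a yes-instance. So our argument does not settle the conjecture of Molter and Zehavi on \PNP-AND-cross-compositions. The oracle-free proofs of Drucker~\cite{Dru15}, Dell~\cite{Dell16}, and Fomin and Golovach~\cite{FG26} are the natural starting points for that case.

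\begin{thebibliography}{99}

\bibitem{BS80}
J.~L. Bentley and J.~B. Saxe.
Decomposable searching problems I: Static-to-dynamic transformation.
\emph{Journal of Algorithms}, 1(4):301--358, 1980.

\bibitem{BDFH09}
H.~L. Bodlaender, R.~G. Downey, M.~R. Fellows, and D.~Hermelin.
On problems without polynomial kernels.
\emph{Journal of Computer and System Sciences}, 75(8):423--434, 2009.

\bibitem{BJK14}
H.~L. Bodlaender, B.~M.~P. Jansen, and S.~Kratsch.
Kernelization lower bounds by cross-composition.
\emph{SIAM Journal on Discrete Mathematics}, 28(1):277--305, 2014.

\bibitem{Dell16}
H.~Dell.
AND-compression of NP-complete problems: Streamlined proof and minor observations.
\emph{Algorithmica}, 75(2):403--423, 2016.

\bibitem{DvM14}
H.~Dell and D.~van Melkebeek.
Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses.
\emph{Journal of the ACM}, 61(4):23:1--23:27, 2014.

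\bibitem{Dru15}
A.~Drucker.
New limits to classical and quantum instance compression.
\emph{SIAM Journal on Computing}, 44(5):1443--1479, 2015.

\bibitem{FG26}
F.~V. Fomin and P.~A. Golovach.
Kernelization lower bounds under $\mathrm{NP}\neq\mathrm{coNP}$.
arXiv:2612.25558, 2026.

\bibitem{FLSZ19}
F.~V. Fomin, D.~Lokshtanov, S.~Saurabh, and M.~Zehavi.
\emph{Kernelization: Theory of Parameterized Preprocessing}.
Cambridge University Press, 2019.

\bibitem{FS11}
L.~Fortnow and R.~Santhanam.
Infeasibility of instance compression and succinct PCPs for NP.
\emph{Journal of Computer and System Sciences}, 77(1):91--106, 2011.

\bibitem{Mer89}
R.~C. Merkle.
A certified digital signature.
In \emph{Advances in Cryptology (CRYPTO~'89)}, pages 218--238. Springer, 1990.

\bibitem{MZ25}
H.~Molter and M.~Zehavi.
On kernelization with access to NP-oracles.
arXiv:2508.10550, 2025.

\bibitem{Yuan26}
H.~Yuan.
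A kernel lower bound for claw-free edge completion.
arXiv:2612.20429, 2026.

\end{thebibliography}

\end{document}
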